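# The price of an unknown radial density in one-sample location tests for Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant signal in $\mathbb R^d$ is to be detected, with fixed error probabilities, from $m$ independent observations. The noise is an unknown Gaussian scale mixture, for instance a spherical $\alpha$-stable law. The Neyman–Pearson test, which knows both the signal and the noise, succeeds when $mh$ exceeds a constant, where $h$ is the squared Hellinger distance between the hypotheses. We prove that the smallest threshold for $mh$ that a distribution-free test can guarantee has exact order $\log m$ for $d=1$, $\log\log m$ for $d=2$, and $\sqrt d$ for $d\ge3$, $m\ge\sqrt d$. The first two factors disappear when the noise law is known. The third is due only to the unknown direction of the signal. We also prove that one distribution-free test can attain Le Cam's maximin power along every sequence of such noises and signals with asymptotically normal log-likelihood ratio, in the Lindeberg sense, if and only if $d\ge3$.

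*Keywords:* multivariate location; spherical stable densities; distribution-free tests; adaptation

## Introduction

To decide whether a record contains a signal, one must first say what noise alone looks like. Barone [2] assumes that every finite set of noise variables is spherically distributed. By Schoenberg's theorem [19], a record with a density is then a Gaussian vector multiplied by an independent random scale. Spherical stable noise is the main example. The law of the scale is unknown, so one wants a test whose level does not depend on it and whose power is as large as if it were known.

The classical answers are asymptotic and keep the radial density fixed. The signed-rank tests of Hallin and Paindaveine [11] are locally asymptotically maximin at a chosen density. Barone applies them to Padé poles, whose null distribution is the same for all spherical noises. Adaptive procedures [3, 20] are efficient at each fixed regular density. These results give no guarantee at a given sample size that is uniform in the density. This matters in the regime stressed in [2], small $\alpha$, where the noise is spread over many scales.

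Recent work gives finite-sample bounds for the related estimation problem. On the line, Gupta, Lee and Price [10] attain a smoothed Fisher information rate. Wang and Gao [24] attain the two-point testing rate for symmetric log-concave noise, a class with no non-Gaussian stable law. Compton and Valiant [6] attain it for mixtures of $k$ such laws, up to a factor $k\log^3m$. Han, Shetty and Shkrob [12] treat Gaussian scale mixtures, up to powers of the logarithms of $m$ and of the range of the scales. For $d\ge2$, Compton and Valiant [5] match the known-variance rate up to logarithms. These bounds leave open which logarithms a test must pay.

We answer this question in every dimension. Let $h$ be the squared Hellinger distance between the noise and its translate by the signal. On the line, a distribution-free test needs $mh\gtrsim\log m$ in the worst case, and in the plane it needs $mh\gtrsim\log\log m$. Both conditions are also sufficient, whereas $mh\gtrsim1$ suffices when the density is known. For $d\ge3$, a single test is as good, up to a factor in the sample size that does not depend on $d$, as the best test that knows the noise law and the length of the signal. Thus one complex observation per record, the bivariate case, is the last case in which distribution-freeness has an unbounded price.

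The same boundary appears for exact optimality. For $d\ge3$ we construct a distribution-free test that attains Le Cam's maximin power even when the noise changes arbitrarily with $m$, provided the log-likelihood ratio satisfies the Lindeberg condition. For $d\le2$, every distribution-free test is powerless along some such sequence.

All positive results hold uniformly over spherical stable laws, and the tests use the observations directly. The densities in the lower bounds for $d\le2$ are Gaussian scale mixtures but are not stable. No logarithmic lower bound is claimed for the stable family alone.

Section 1 bounds the Hellinger distance. Section 2 treats the line and the plane. Section 3 treats higher dimensions and an unknown scatter matrix. The last section concerns exact asymptotic optimality.

## 1. Spherical noise and Hellinger distance

We observe $X_i=\theta+Z_i\in\mathbb R^d$, $i\le m$, with $m\ge16$, and test $\theta=0$. The $Z_i$ are independent with a spherical density $f$. We use the same letter for a radial function and its profile, and put
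$$V=\sqrt f,\qquad f_\theta=f(\cdot-\theta),\qquad F(r)=P(|Z|\le r),$$
$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad h(|\theta|)=H^2(f,f_\theta).$$
For product measures,
$$\mathrm{TV}(f^{\otimes m},g^{\otimes m})\le\sqrt m\,H(f,g).\tag{1}$$
The two errors of the likelihood ratio test add up to at most $e^{-mh/2}$. Hence the Neyman–Pearson sample size is of order $1/h$.

Let $\mathcal G_d$ be the class of densities of $\sigma G$, with $G$ standard Gaussian and $\sigma>0$ independent of $G$. Let $\mathcal S_d$ be the class of spherical densities for which $s\mapsto V(\sqrt s)$ is convex on $(0,\infty)$. Then $\mathcal G_d\subset\mathcal S_d$, because for a mixture $V(\sqrt s)$ is an $L^2$ norm of nonnegative convex functions of $s$. Every $f\in\mathcal S_d$ is nonincreasing. Consequently $F(r)/r^d$ is nonincreasing and $P(|\theta+Z|\le r)\le F(r)$.

Fix $\beta\in(0,1/4)$. A test is *distribution-free* if it rejects with probability at most $\beta$ for every spherical law centred at zero. It is *valid under symmetry* if this holds whenever the $X_i$ are independent and $X_i\stackrel d=-X_i$. In Sections 1–3, the positive constants $c,C$ are absolute, and $c_\beta,C_\beta$ depend only on $\beta$. We put
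$$\lambda=\lambda_d(m)=\begin{cases}\log m,&d=1,\\ \log\log m,&d=2,\\ \sqrt d,&d\ge3.\end{cases}$$

Let $f\in\mathcal S_d$. Splitting $V=\min(V,V(\rho))+(V-V(\rho))_+$ gives, for every $\rho>0$,
$$h(t)\le\frac{2t^2}{d}\int_{|x|>\rho}V'^2+8\int_{|x|<\rho}(V-V(\rho))^2.\tag{2}$$
Convexity gives
$$|V'(r)|\le2r\,\frac{V(u)-V(v)}{v^2-u^2},\qquad 0<u<v\le r.\tag{3}$$

**Lemma 1.** *If $d\ge3$ and $f\in\mathcal S_d$, then $h(t)\le32\,E\min(1,dt^2/|Z|^2)$.*

*Proof.* Put $q^2=1-1/d$ and $\rho=\sqrt d\,t$. By (3), $|V'(r)|\le2dV(qr)/r$. Since $q^{2-d}<2$, inequality (2) gives
$$h(t)\le16\rho^2E[|Z|^{-2};|Z|>q\rho]+8F(\rho).$$
It remains to use $q^{-2}\le3/2$. $\square$

For $d\le2$ a finer bound is needed. Fix $t>0$ and an integer $L\ge2$, and put
$$r_j=2^jt,\qquad \varepsilon_j=\min(1,2^{-j}),\qquad p_j=y_j^2=\tfrac12\big(F(r_{j+1})-F(r_j)\big),\quad y_j\ge0,$$
$$w_j=y_j-2^{-d/2}y_{j+1},\qquad p_*=\tfrac12F(r_{-L}),\qquad D=p_*+\sum_{j\ge-L}\varepsilon_j^2w_j^2 .$$

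**Lemma 2.** *If $d\le2$ and $f\in\mathcal S_d$, then*
$$c\,h(t)\le D\le CF(t),\qquad mF(t)\le Ce^{\lambda}(1+mD).$$

*Proof.* Let $v_j^2$ be the mean of $f$ on the shell $r_j\le|x|<r_{j+1}$. For a constant $\kappa$ depending only on $d$,
$$v_j=\kappa y_jr_j^{-d/2},\qquad V(r_{j+1})\le v_j\le V(r_j),\qquad v_j-v_{j+1}=\kappa w_jr_j^{-d/2}\ge0.$$

On the shell $j\ge0$, (3) gives $|V'|\le6(v_{j-2}-v_j)/r_j$. This shell therefore contributes at most $C4^{-j}(w_{j-2}^2+w_{j-1}^2)$ to $t^2\int V'^2$.

On the shell $j$ with $-L<j<0$,
$$r_j^{d/2}(V-V(t))\le r_j^{d/2}(v_{j-1}-v_0)=\kappa\sum_{k=j-1}^{-1}2^{(j-k)d/2}w_k.$$
Also $F(r_{1-L})\le8p_*$. Young's convolution inequality now gives
$$\int_{|x|<t}(V-V(t))^2\le CD.\tag{4}$$
By (2) with $\rho=t$, we obtain $h(t)\le CD$.

The term $p_*$ and the terms of $D$ with $j<0$ add up to at most $F(t)$. The other terms add up to at most $\big(\sum_{j\ge0}2^{-jd/2}w_j\big)^2=y_0^2\le2F(t)$. Thus $D\le CF(t)$.

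The last assertion is trivial for $d=1$. For $d=2$, (4) gives $F(t)\le C(D+y_{-1}^2)$. With $J=\lceil\log_2m\rceil$,
$$y_{-1}=\sum_{j=-1}^{J-1}2^{-j-1}w_j+2^{-J-1}y_J\le\sqrt{(J+1)D}+1/m.\qquad\square$$

We shall also use products $\Pi=\prod_{i\le n}(1+\psi(X_i))$ with $|\psi|\le1/2$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
$$E\Pi=(1+E\psi)^n,\qquad E\Pi^{-1}\le\exp\{-n(E\psi-2E\psi^2)\}.\tag{5}$$

## 2. Location tests on the line and in the plane

Throughout this section $d\le2$. We first check that an unknown signal costs only a constant when the density is known. The functions used are those of Baraud and Birgé [1].

**Proposition 1.** *For each nonincreasing spherical $f$ there is a test, depending on $f$ but not on $\theta$, with level $\beta$ under $f$ and power at least $1-\beta$ whenever $mh(|\theta|)\ge C_\beta$.*

*Proof.* Let $t_0$ be the least $t$ with $mh(t)\ge C_\beta$. If there is none, never reject. For each of the $2d$ signed coordinate vectors $e$, let $\Pi_e$ be the product over the sample formed with
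$$\psi_e(x)=\frac14\,\frac{V(x)-V(x-t_0e)}{V(x)+V(x-t_0e)},\qquad 0/0=0.$$
Reject when $\min_e\Pi_e\le1/\beta$.

The function $\psi_e$ is odd under reflection in the hyperplane $\langle x,e\rangle=t_0/2$, and it is nonnegative on the side of the origin. Under the null hypothesis this gives $E\psi_e=h(t_0)/8$ and $E\psi_e^2\le h(t_0)/32$. By (5), the level is at most $4\beta^{-1}e^{-C_\beta/16}\le\beta$.

If $|\theta|\ge t_0$, then $\langle\theta,e\rangle\ge t_0/2$ for some $e$. For this $e$, reflection gives $E\psi_e\le0$. Hence $P(\Pi_e>1/\beta)\le\beta$. $\square$

**Theorem 1.** *For $d\le2$ there is a test, valid under symmetry, whose power is at least $1-\beta$ for all $f\in\mathcal S_d$ and $\theta$ with $mh(|\theta|)\ge C_\beta\lambda_d(m)$.*

The test tries observations as centres and compares cells with their mirror images, as in [6]. It combines the comparisons through products of mean one, as in [18]. The logarithms are saved by using all scales at once, with estimated weights, and by ranking the centres.

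*Proof. Construction.* Take three disjoint groups of observations. The first has size $\lfloor m/2\rfloor$. The other two have size $n=\lfloor\gamma m\rfloor$, where $\gamma=\gamma(\beta)$ is small. Put $L=\lceil2\lambda\rceil+L_0$, with $L_0$ a large absolute integer.

For $a\ne0$ put $t=|a|$, $e=a/t$ and $r_j=2^jt$. Define half-balls and half-shells by
$$B_j=\{x:|x-a|<r_j,\ \langle x-a,e\rangle>0\},\qquad A_j=B_{j+1}\setminus B_j.$$
Let $\hat y_j^2$ be the fraction of the second group in $A_j$. Put $s_j=(1-2^{-d/2}\hat y_{j+1}/\hat y_j)_+$, with $s_j=0$ if $\hat y_j=0$. With $\eta=1/144$, define
$$g_a=1_{B_{-L}}+\sum_{j\ge-L}\varepsilon_js_j1_{A_j},\qquad \psi_a(x)=\eta\,\big(g_a(x)-g_a(-x)\big),$$
and let $\psi_0=0$. Let $\Pi_a$ be the product of $1+\psi_a$ over the third group.

List the first group as $a_1,a_2,\dots$ in order of increasing norm. Reject when
$$\sum_k\frac{\Pi_{a_k}}{k(k+1)}\ge\frac1\beta.$$
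Each $\psi_a$ is odd. Under symmetry the sum therefore has mean at most one, and the level is at most $\beta$.

*A good centre.* Put $\delta=\beta/5$. Since $h\le2$, the hypothesis forces $m$ to be large, so $n\ge\gamma m/2$.

Let $a=a_k$ be the point of the first group nearest to $\theta$. The variable $F(|a-\theta|)$ is a minimum of independent uniform variables. Lemma 2 therefore gives $Eh(|a-\theta|)\le C/m$. By the triangle inequality for $H$, with probability at least $1-\delta$,
$$mh(t)\ge\tfrac12mh(|\theta|)-C/\delta.\tag{6}$$

Daniels' theorem [7] states that an empirical distribution function exceeds $1/\delta$ times the true continuous one somewhere with probability $\delta$. Applied to the norms in the first group, it shows that with probability at least $1-\delta$,
$$k\le mF(t)/\delta.\tag{7}$$

Condition on the first group. By (1), replacing the law $f_\theta$ of the other two groups by $f_a$ changes the power by at most $C\sqrt\gamma\le\delta$. From now on these groups have law $f_a$, and we use the notation of Lemma 2 with $t=|a|$.

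*Mirror cells.* The cells $A_j$ and $B_{-L}$ have probabilities $p_j$ and $p_*$. Let $q_j\le p_j$ and $q_*\le p_*$ be the probabilities of $-A_j$ and $-B_{-L}$. Then
$$p_j-q_j=\int_{A_j-a}\big(f(y)-f(y+2a)\big)\,dy,$$
and the integrand is nonnegative.

The sector $\langle y,e\rangle\ge|y|/2$ contains at least two thirds of the directions of the half-shell. On it, $|y+2a|^2\ge(1+\varepsilon_j)|y|^2$. Since $f(\sqrt s)$ is convex and nonincreasing, the integrand there is at least $\frac{\varepsilon_j}3(f(y)-f(2y))$. Thus
$$p_j-q_j\ge\tfrac29\varepsilon_j(p_j-2^{-d}p_{j+1})\ge\tfrac29\varepsilon_jy_jw_j.\tag{8}$$
By Lemma 2 and the choice of $L$, we also have
$$q_*\le2^{-L}F(t)\le(D+1/m)/36.\tag{9}$$

*Estimated weights.* Put $\xi_j=s_jy_j-w_j$ and $\Xi=\sum_{j\ge-L}\varepsilon_j^2\xi_j^2$. Since $s_j\hat y_j=(\hat y_j-2^{-d/2}\hat y_{j+1})_+$,
$$|\xi_j|\le2|\hat y_j-y_j|+|\hat y_{j+1}-y_{j+1}|.$$
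The binomial variance gives $E(\hat y_j-y_j)^2\le1/n$. Hence $n\Xi\le9(L+2)/\delta$ with probability at least $1-\delta$.

*Power.* Condition also on the second group. By (8),
$$E\psi_a/\eta\ge p_*-q_*+\tfrac29\sum_j\varepsilon_j^2(w_j+\xi_j)w_j\ge D/9-q_*-\Xi/9.$$
The cells and their mirror images are disjoint, so $E\psi_a^2/\eta^2\le4D+4\Xi$. Together with (9), this gives
$$E\psi_a-2E\psi_a^2\ge\eta\,(D/36-1/m-\Xi).$$
By (5), outside one more event of probability $\delta$,
$$\log\Pi_a\ge c_\beta mD-C_\beta'\lambda.$$
On the other hand, (7) and Lemma 2 give
$$\log\frac{k(k+1)}\beta\le C_\beta'\lambda+2\log(1+mD).$$
By (6) and Lemma 2, $mD\ge c\,mh(|\theta|)-C_\beta'$. If the constant in the hypothesis is large enough, the $k$-th term alone therefore forces rejection. The total loss of probability is at most $5\delta=\beta$. $\square$

For the converse we hide a narrow component in a background of high density and low Fisher information. The second-moment calculation follows Ingster's method [13].

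**Lemma 3.** *Let $d\le2$, $\delta,\omega\in(0,1]$ and $\mu>0$. Suppose that $\nu=\mu/(\delta\omega^2e^{\lambda/2})$ is below a small absolute constant. Then there are $f,g\in\mathcal G_d$ and a probability measure $\pi$ such that*
$$\mathrm{TV}\Big(\int f_\theta^{\otimes m}\,d\pi(\theta),\ g^{\otimes m}\Big)\le\sqrt\delta+C\sqrt{\nu e^{C\mu}}.$$
*For each $\theta$ in the support of $\pi$, we have $c\mu\le mh(|\theta|)\le C(\mu+\delta)$, and there is a density $\tilde f_\theta$ with*
$$|\tilde f_\theta/f-1|\le C\omega,\qquad mH^2(\tilde f_\theta,f_\theta)\le\delta.$$

*Proof.* For $d=1$ let $g$ be standard Gaussian. For $d=2$ put $\Lambda=\sqrt m$ and
$$g(x)=A\int_1^\Lambda e^{-s|x|^2/2}\,\frac{ds}s,\qquad A=\frac1{2\pi(1-1/\Lambda)}.$$
Let $b=g(0)$ and $J=\max\big(1,\int|\nabla\sqrt g|^2\big)$.

For $d=2$ we have $b\ge c\log m$ and $|g'(r)|\le C\min(r\Lambda,1/r)e^{-r^2/2}$. Moreover,
$$g(r)\ge\begin{cases}c,&r\le\Lambda^{-1/2},\\ c\log(2/r^2),&\Lambda^{-1/2}\le r\le1,\\ cr^{-2}e^{-r^2/2},&r\ge1.\end{cases}$$
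Integrating $rg'^2/g$ gives $J\le C\log\log m$.

Put $R^2=\delta/(mJ)$. In both dimensions,
$$mbR^d\ge c\delta e^{\lambda/2},\qquad g(x)\ge be^{-|x|^2/(2R^2)}.\tag{10}$$
Let $\phi_\sigma$ be the density of $\sigma G$, and define
$$\sigma^d=\frac\mu{mb\omega^2},\qquad p=\omega b\sigma^d=\frac{\mu}{m\omega},$$
$$f=(1-p)g+p\phi_\sigma,\qquad \tilde f_\theta=(1-p)g+p\phi_\sigma(\cdot-\theta).$$
We have $(\sigma/R)^d\le C\nu$ and $p\le\nu$, so $\sigma\le R/6$ and $p\le1/2$. Let $\pi$ be uniform on $R/2\le|\theta|\le R$.

By convexity of $H^2$, we have $mH^2(\tilde f_\theta,f_\theta)\le mR^2J=\delta$. By (10), $|\tilde f_\theta-f|\le C\omega f$. It follows that $mH^2(\tilde f_\theta,f)\le Cm\omega p=C\mu$, which gives the upper bound on $h$. On $|x|\le\sigma$ we have $f-f_\theta\ge c\omega b$ and $f\le2b$, which gives the lower bound.

For the second moment, (10) and the formula for a product of two Gaussian densities give
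$$K(\theta,\theta'):=\int\frac{\phi_\sigma(x-\theta)\phi_\sigma(x-\theta')}{g(x)}\,dx\le\frac C{b\sigma^d}\,e^{-|\theta-\theta'|^2/(4\sigma^2)}.$$
Let $\theta,\theta'$ be independent with law $\pi$. Since $mp^2/(b\sigma^d)=\mu$, the chi-square divergence of $\int\tilde f_\theta^{\otimes m}d\pi$ from $g^{\otimes m}$ is
$$E\big(1+p^2(K-1)\big)^m-1\le Ee^{mp^2K}-1\le e^{C\mu}Ee^{-|\theta-\theta'|^2/(4\sigma^2)}\le Ce^{C\mu}(\sigma/R)^d.$$
Together with (1), this proves the bound on the total variation. $\square$

**Theorem 2.** *Let $d\le2$ and $m\ge C_\beta$. Every test with level at most $\beta$ for all noises in $\mathcal G_d$ has power at most $2\beta$ for some $f\in\mathcal G_d$ and $\theta$ with $mh(|\theta|)\ge c\lambda_d(m)$.*

*Proof.* Apply Lemma 3 with $\delta=\beta^2/4$, $\omega=1$ and $\mu=c_0\lambda$. For a small absolute $c_0$, we have $\nu e^{C\mu}\to0$ as $m\to\infty$. The test has level at most $\beta$ under $g$. For large $m$, its power averaged over $\pi$ is therefore at most $2\beta$. $\square$

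**Remark 1.** The quantity $mbR^d$ counts the observations in a region within which the background cannot locate the centre. It grows like a power of $m$ on the line, and like a power of $\log m$ in the plane. The price is its logarithm. For $d\ge3$, Hardy's inequality keeps the corresponding count bounded. This is the boundary between recurrence and transience, which Brown [4] found behind Stein's phenomenon.

## 3. Location tests in dimension three and higher

Here the sample size can be determined for each noise separately. Put
$$S(t)=E\min\big(1,\sqrt d\,t^2/|Z|^2\big).$$
Our test uses inverse-square weights, which go back to Neyman and Scott [15] and appear in the inverse norm sign test [9]. The sample is split and studentized as in [14].

**Theorem 3.** *Let $d\ge3$.*

*(i) There is a test, valid under symmetry, whose power is at least $1-\beta$ for every nonincreasing spherical $f$ and every $\theta$ with $mS(|\theta|)\ge C_\beta$.*

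*(ii) If $f\in\mathcal G_d$ and $t>0$, every test of level $\beta$ under $f$ has power at most $\beta+4mS(t)$ at some $\theta$ with $|\theta|=t$.*

*Proof.* (i) Take three groups of size $n=\lfloor m/3\rfloor$ and a large integer $k=k(\beta)$. If $n<k$, never reject. Otherwise let $u$ be the $k$-th smallest norm in the first group, and put
$$W(x)=\frac{x}{u^2+|x|^2},\qquad W(0)=0.$$
Let $A$ be the sum of $W$ over the second group. For $X_j$ in the third group, put $Y_j=\langle A,W(X_j)\rangle$. Reject when
$$\sum_jY_j>\Big(\beta^{-1}\sum_jY_j^2\Big)^{1/2}.$$
Under symmetry the signs of the $Y_j$ are conditionally independent and fair. Chebyshev's inequality then gives level $\beta$.

Now let $t=|\theta|$ and $nS(t)\ge3k$. The variable $P(|X|\le u\mid u)$ is a uniform order statistic. With probability at least $1-C/k$ it lies in $[k/(2n),2k/n]$. Condition on such a value of $u$, and put
$$s=E\frac1{u^2+t^2+|Z|^2},\qquad \mu=\max\Big(\frac1{\sqrt d},\ \frac{t^2}{u^2+t^2}\Big).$$

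We first show that
$$nt^2s\ge k\mu/6.\tag{11}$$
Since $|X|\le u$ implies $|Z|\le u+t$, we have $n(u^2+t^2)s\ge k/6$. If $u\le2d^{1/4}t$, then $\sqrt d\,t^2s\ge S(t)/6$. Otherwise $t<u/2$, so $P(|Z|<u/2)\le2k/n$, and $u^2+t^2+|Z|^2\le6|Z|^2$ off this event. In both cases $n\sqrt d\,t^2s\ge(nS(t)-2k)/6\ge k/6$. This proves (11).

By sphericity, $EW(X)=b\,\theta/t$ for a scalar $b$. We have $\operatorname{div}W(x)\ge(d-2)/(u^2+|x|^2)$. The divergence theorem, applied to the radial field $y\mapsto EW(y+Z)$ on the ball $|y|\le t$, gives
$$b\ge\frac td\,(d-2)\,\frac s2\ge\frac{ts}6.\tag{12}$$

Next we bound $\Omega=E[W(X)W(X)^T]$. Suppose first that $Z$ is uniform on a ball of radius $R$. Then $E|X|^{-2}\le E|Z|^{-2}\le3/R^2$, and $|X|\ge t/2$ if $t\ge2R$. Hence
$$E\frac1{u^2+|X|^2}\le\min\Big(\frac1{u^2},\frac{15}{t^2+R^2}\Big)\le\frac{16}{u^2+t^2+R^2}.$$
A nonincreasing spherical density is a mixture of such uniform laws. Therefore $\operatorname{tr}\Omega\le16s$ in general.

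The $d-1$ eigenvalues of $\Omega$ on $\theta^\perp$ are equal. The remaining eigenvalue is at most $32s\mu$. For $u\le t$ this follows from the trace. For $u>t$ we have $u^2+|X|^2\ge(u^2+t^2+|Z|^2)/4$, and the eigenvalue is at most
$$16\,E\frac{t^2+|Z|^2/d}{(u^2+t^2+|Z|^2)^2}\le32s\mu.$$
Thus the Frobenius norm satisfies $\|\Omega\|\le Cs\mu$. By (11) and (12), $nb^2\ge ck\|\Omega\|$.

The sum $\sum Y_j$ has mean $n^2b^2$. Both its variance and $E\sum Y_j^2$ are at most
$$n^2\|\Omega\|^2+2n^3b^2\|\Omega\|\le Cn^4b^4/k.$$
For large $k$, the inequalities of Chebyshev and Markov give power at least $1-\beta$.

(ii) Reveal the scales $\sigma_i$ to the statistician, and let $\theta$ be uniform on the sphere of radius $t$. Put $x=d^{-1/2}t^2\sum_i\sigma_i^{-2}$. Given the scales, the chi-square divergence of the mixture from the null law is
$$E\exp\Big(\langle\theta,\theta'\rangle\sum_i\sigma_i^{-2}\Big)-1\le e^{x^2/2}-1.$$
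The conditional total variation is therefore at most $\min(1,x)$. Since $P(|G|^2\le2d)\ge1/2$, its mean is at most
$$mE\min\big(1,t^2/(\sqrt d\,\sigma^2)\big)\le4mS(t).\qquad\square$$

**Corollary 1.** *For $d\ge3$, the test of Theorem 3 has power at least $1-\beta$ whenever $f\in\mathcal S_d$ and $mh(|\theta|)\ge C_\beta\sqrt d$. For $m\ge\sqrt d$, no test of level $\beta$ has this property with $c_\beta\sqrt d$ in place of $C_\beta\sqrt d$, even for known Gaussian noise.*

*Proof.* Lemma 1 gives $h\le32\sqrt d\,S$. For standard Gaussian noise, $S(t)\le3t^2/\sqrt d$, and $h(t)\ge t^2/8$ when $t\le1$. Apply Theorem 3(ii) with $t^2=\beta\sqrt d/(12m)$. $\square$

**Remark 2.** For stable noise normalized by $Ee^{-s\sigma^2}=e^{-s^{\alpha/2}}$, we have $S(t)\sim\sqrt d\,t^2\,\Gamma(1+2/\alpha)/(d-2)$ as $t\to0$. The same Gamma factor governs the displacement of the pole density in [2].

The rates are unchanged in the elliptical model of [11].

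**Corollary 2.** *Fix $d\ge2$. Let $X_i=\theta+BZ_i$, with $f\in\mathcal S_d$ and the nonsingular matrix $B$ both unknown. There is a test, valid under symmetry, with power at least $1-\beta$ whenever $mh(|B^{-1}\theta|)\ge C_{\beta,d}\lambda_d(m)$.*

*Proof.* Compute Tyler's scatter estimator $\hat\Sigma$ [21] from disjoint pairwise differences in the first half of the sample, using the identity if it is undefined. Up to scale, this estimator is affine equivariant, depends only on directions, and is $\sqrt m$-consistent. Hence $\hat\Sigma^{-1/2}B=\kappa MO$, with $\kappa>0$, $O$ orthogonal, $M$ positive definite, and $\|\log M\|=O_P(m^{-1/2})$ uniformly in $f,B,\theta$.

Multiply $\lfloor\gamma m\rfloor$ further observations by $\hat\Sigma^{-1/2}$, and apply Theorem 1 or Corollary 1 with $\beta/2$. Symmetry is preserved, and so is the level.

By (3), $\int|x|^2V'^2\le C_d$. Differentiating the square root of the density of $M^sZ$ in $s\in[0,1]$ shows that the Hellinger distance between $MZ$ and $Z$ is at most $C_d\|\log M\|$. For small $\gamma$, (1) lets us replace the transformed noise by $\kappa Z$, at a cost of $\beta/2$.

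In these units the signal has length $t'=|MOB^{-1}\theta|\ge|B^{-1}\theta|/2$. Any vector of length $|B^{-1}\theta|$ is a sum of two vectors of length $t'$. Thus $h(t')\ge h(|B^{-1}\theta|)/4$, and the result follows. $\square$

## 4. Uniform asymptotic optimality

Now $d$ is fixed, and constants may depend on it. Both $f\in\mathcal G_d$ and $\theta$ vary with $m$. Put $\tau_m^2=4mh(|\theta|)$. We call the sequence *regular* if $\tau_m$ is eventually bounded away from $0$ and $\infty$ and, for every $\epsilon>0$,
$$m\int_{|f_\theta-f|>\epsilon f}(\sqrt{f_\theta}-\sqrt f)^2\to0.\tag{13}$$
This is the Lindeberg condition for asymptotic normality of the log-likelihood ratio [16]. Let $Q(\tau)$ be the probability that a noncentral $\chi^2_d(\tau^2)$ variable exceeds the central quantile $\chi^2_{d,1-\beta}$.

We estimate the score from spacings, in the tradition of adaptive rank tests [8, 23]. Label the observations so that their norms satisfy $R_1<\dots<R_m$. Put
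$$I=\lfloor m^{1/4}\rfloor,\qquad k_i=i^4,\qquad b_i=R_{k_i}\ (i\le I),\qquad \hat f_i=\frac{k_{i+1}-k_i}{b_{i+1}^d-b_i^d}\ (i<I).$$
Block $i$ consists of the ranks $k_{i-1}<k\le k_i$. For $k$ in a block $i\le I-2$, put
$$\hat a_k=\frac{4\log(\hat f_i/\hat f_{i+1})}{b_{i+2}^2-b_i^2}.$$
For the remaining ranks put $\hat a_k=0$. Let $\hat\Delta=\sum_k\hat a_kX_k$.

Reject when $|\hat\Delta|$ exceeds its $(1-\beta)$-quantile, computed with the norms held fixed and the directions independent and uniform. Never reject if the norms have ties. This test is distribution-free for every $m$.

**Theorem 4.** *(i) If $d\ge3$, this test has power $Q(\tau_m)+o(1)$ along every regular sequence. No tests of level $\beta$, even knowing $f$, have minimal power on the sphere of radius $|\theta|$ above $Q(\tau_m)+o(1)$.*

*(ii) If $d\le2$, then for every $T$ and every sequence of distribution-free tests, there is a regular sequence with $\liminf\tau_m\ge T$ along which the power is at most $\beta+o(1)$.*

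*Proof.* (i) The test is scale invariant, so we may take $|\theta|=1$. By rotation and passage to subsequences, we may also assume that $\theta$ is fixed and $\tau_m\to\tau$.

*No observation is near the origin.* Since $V$ is radial, Plancherel's formula gives $h(1)\ge c\int|\hat V(\xi)|^2\min(1,|\xi|^2)\,d\xi$. Split $V$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Apply Hardy's inequality $\int v^2/|x|^2\le4(d-2)^{-2}\int|\nabla v|^2$ to the first part. This yields
$$mE\min(1,|Z|^{-2})\le Cmh(1)\le C.\tag{14}$$

By Helly's theorem, the nonincreasing functions $mf$ have pointwise subsequential limits $g$ on $(0,\infty)$. Every such $g$ vanishes at infinity, by (14). By (13) and Fatou's lemma, $g(\cdot-\theta)=g$ almost everywhere. Hence $g=0$, and $mf(1/2)\to0$.

At each point of the ball $|x|<1/2$, either $f\le4f_\theta\le4f(1/2)$, or $f>4f_\theta$ and $f\le4(\sqrt f-\sqrt{f_\theta})^2$. So (13) gives $mF(1/2)\to0$. Thus $mF(K)\to0$ for every fixed $K$, and hence for some $K=K_m\to\infty$. Under the null hypothesis it follows that
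$$R_1\to\infty\ \text{in probability},\qquad \sum_kR_k^{-2}=O_P(1).\tag{15}$$

*The likelihood ratio.* Put $Y=|Z|^2/\sigma^2$, and write $E_r$ for expectation given $|Z|=r$. The functions
$$a(r)=-\frac{f'(r)}{rf(r)}=E_r\sigma^{-2}\qquad\text{and}\qquad E_r\sigma^{-4}$$
are nonincreasing, because conditioning tilts the law of $\sigma^{-2}$ exponentially. Since $y^ke^{-y/2}\le C_ke^{-y/8}$,
$$f(r)\,E_rY^k\le C_kf(r/2).\tag{16}$$
Differentiating the mixture and using (16) gives $\|\nabla^2V(x)\|^2\le C|x|^{-4}f(x/2)$.

Put $\ell(x)=a(|x|)\,x\,1_{|x|>K}$ and $\Delta=\sum_k\ell(X_k)$. Taylor's formula, (14) and (16) give
$$m\int\big(\sqrt{f_\theta}-V-\tfrac12\langle\theta,\ell\rangle V\big)^2+mE|\ell|^4\le2mF(K)+CK^{-2}\to0.$$
By sphericity, $mE\ell\ell^T\to\tau^2I_d$. Under the null hypothesis, $\Delta$ therefore converges in law to $N(0,\tau^2I_d)$.

Put $U=2(\sqrt{f_\theta/f}-1)$. The same bounds give $\sum U(X_k)=\langle\theta,\Delta\rangle-\tau^2/4+o_P(1)$, together with $\sum U(X_k)^2\to\tau^2$ and $\max|U(X_k)|\to0$ in probability. Hence the log-likelihood ratio is
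$$2\sum_k\log\big(1+U(X_k)/2\big)=\langle\theta,\Delta\rangle-\tau^2/2+o_P(1).$$
This holds for every unit vector $\theta$, so the limit experiment is a Gaussian shift. Its maximin power on the sphere is $Q(\tau)$. The asymptotic representation theorem for tests [22, Ch. 15] gives the stated upper bound.

*The estimated score.* We claim that, under the null hypothesis,
$$\sum_kR_k^2\big(\hat a_k-a(R_k)\big)^2\to0\quad\text{in probability}.\tag{17}$$
Let $\bar f_i$ be the mean of $f$ on $b_i\le|x|\le b_{i+1}$. Define $\bar a_k$ like $\hat a_k$, with $\bar f_i$ in place of $\hat f_i$.

Write $F(R_k)=\Gamma_k/\Gamma_{m+1}$, where the $\Gamma_k$ are partial sums of independent standard exponential variables. Put $\gamma_i=(\Gamma_{k_{i+1}}-\Gamma_{k_i})/(k_{i+1}-k_i)$. Since $F(r)/r^d$ is nonincreasing, for $k$ in block $i$,
$$R_k^2|\hat a_k-\bar a_k|\le\chi_i:=\frac{4\,|\log(\gamma_{i+1}/\gamma_i)|}{(\Gamma_{k_{i+2}}/\Gamma_{k_i})^{2/d}-1}.$$
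The sequence $\chi_i$ depends on neither $m$ nor $f$. Each $\gamma_i$ averages about $4i^3$ exponential variables, so $i(\gamma_i-1)\to0$ almost surely. The denominator is asymptotic to $16/(di)$. Thus $\chi_i\to0$ almost surely. By (15), it is enough to prove (17) for $\bar a_k$.

The monotonicity of $f$ and $a$ gives $0\le\bar a_k\le2a(R_k)$. The $k$-th term is therefore at most $R_k^{-2}E_{R_k}Y^2$. Fix $M$ large and $\eta\in(0,1)$ small, put $b_i=\infty$ for $i>I$, and divide the ranks into three sets.

First take the ranks with $E_{R_k}Y^2>M$. Their terms are at most $M^{-1}R_k^{-2}E_{R_k}Y^4$. By (14) and (16), their sum on the event $R_1>2$ has expectation at most $C/M$.

Next take the ranks, in any block $i$, with $E_{R_k}Y^2\le M$ and $b_{i+2}\le(1+\eta)R_k$. For $s\ge1$, the function $\Phi(s)=\log f(R_k\sqrt s)$ satisfies $|\Phi'|\le\sqrt M/2$ and $0\le\Phi''\le M/4$. On an $s$-interval of length $l$, the logarithm of the mean of $f$ is therefore the value of $\Phi$ at the midpoint plus $O_M(l^2)$. The two midpoints involved are $(b_{i+2}^2-b_i^2)/(2R_k^2)$ apart, and $\Phi'(1)=-R_k^2a(R_k)/2$. Hence $R_k^2|\bar a_k-a(R_k)|\le C_M\eta$. These ranks contribute at most $C_M\eta^2\sum R_k^{-2}$.

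Each remaining rank contributes at most $MR_k^{-2}$. If a block $i\ge2$ contains such a rank, then $b_{i+2}>(1+\eta)b_{i-1}$. The sum of $R_k^{-2}$ over that block is then at most
$$(k_i-k_{i-1})\,b_{i-1}^{-2}\le\frac C{i\eta}\,k_{i-1}\big(b_{i-1}^{-2}-b_{i+2}^{-2}\big).$$
Summation by parts gives $\sum_ik_{i-1}(b_{i-1}^{-2}-b_{i+2}^{-2})\le3\sum_kR_k^{-2}$. For every $i_0$, the remaining ranks therefore contribute at most
$$Mk_{i_0}R_1^{-2}+\frac{CM}{i_0\eta}\sum_kR_k^{-2}.$$
Let $m\to\infty$, then $i_0\to\infty$, then $\eta\to0$, and finally $M\to\infty$. By (15), this proves (17).

Given the norms, the directions are independent and uniform. So (17) gives $\hat\Delta-\Delta\to0$ in probability. Also $\sum|\ell(X_k)|^2\to d\tau^2$ and $\max|\ell(X_k)|\to0$ in probability. By the conditional central limit theorem, the squared critical value tends to $\tau^2\chi^2_{d,1-\beta}$. By Le Cam's third lemma [22, Ch. 6], $\hat\Delta$ converges under the alternative to $N(\tau^2\theta,\tau^2I_d)$. The power tends to $Q(\tau)$.

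(ii) Apply Lemma 3 with a large fixed $\mu$ and $\delta=\omega=e^{-\lambda/8}$. Then $\nu\to0$, so the power averaged over $\pi$ is at most $\beta+o(1)$. Choose $\theta$ in the support of $\pi$ whose power does not exceed this average. For large $m$, $\tau_m$ is bounded and at least $T$.

It remains to check (13). We have $\tilde f_\theta/f\to1$ uniformly. On the set $|f_\theta-f|>\epsilon f$, this gives
$$|\sqrt{f_\theta}-\sqrt f|\le2\,\big|\sqrt{f_\theta}-\sqrt{\tilde f_\theta}\big|$$
for large $m$. The expression in (13) is therefore at most $4\delta\to0$. $\square$

**Remark 3.** Part (i) applies to records of two or more complex values in spherical stable noise [17]. The index $\alpha$ may tend to zero with $m$ at any rate, as long as the sequence is regular.
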